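\documentclass[12pt]{article}
\usepackage{amsmath, amsfonts, amssymb, amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\idle}{\mathrm{idle}}
\newcommand{\busy}{\mathrm{busy}}

\begin{document}
\title{A short proof of the delay formula for\\ polling models with wait-and-see credits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Aurzada, Beck, and Scheutzow (Probability in the Engineering and Informational Sciences 26 (2012)) determined the load-weighted mean delay in a cyclic polling model with exhaustive service, where each visit to a station includes a fixed total time of waiting for new messages. We give a short proof of their formula under the same assumptions: steady state, total load below one, Poisson arrivals, and independent message lengths and switchover times with finite second moments. The number of stations is arbitrary and no symmetry is required. The proof reduces the delay to the idle time that separates the server from a station, a quantity that does not involve the contents of the queues. The only results quoted are Little's law in its general form and the fact that Poisson arrivals see time averages.
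\end{abstract}

\section{Introduction and main result}
\subsection{Introduction}
This note concerns polling models \cite{takagi}, in which several stations share one server and moving between stations takes time. Under the wait-and-see strategy, the server leaves a station only after it has waited there, with nothing to do, for a prescribed total time. Pek\"oz \cite{pekoz} introduced this rule for completely symmetric systems. The mean delay of the general system is the main theorem of Aurzada, Beck, and Scheutzow \cite{abs}.

Their proof looks into the past. For each of the ways in which the server can be idle, it lists the earlier periods whose arrivals are still present. The resulting nested sums are then inserted into a decomposition principle for the workload.

We look ahead from the arrival of a message and ask how much \emph{idle} time will pass before it is served. The answer consists of the credits and switchover times between the server and the station of the message, however long the queues are. This simplifies the proof in three respects.
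\begin{itemize}
\item No workload has to be computed for the individual states of the server. The nested sums disappear, and each station contributes the area of a triangle.
\item No busy periods have to be analysed. It is enough to notice that a station uses none of its credit while one of its messages is present.
\item Neither the decomposition principle nor any formula for the M/G/1 queue is quoted. The one balance equation that we need is proved in a few lines, together with the finiteness of the mean delay.
\end{itemize}

Section~\ref{sec:model} fixes the model, Section~\ref{sec:main} states the formula, and Section~\ref{sec:related} says which ideas come from earlier work. The whole proof is in Section~\ref{sec:proof}. Section~\ref{sec:outlook} comments on other strategies.

\subsection{The model}\label{sec:model}
We keep the model and notation of \cite{abs}. The server visits the stations $1,\ldots,N$ cyclically, where $N\geq 1$ and indices are read modulo $N$. Messages reach station $i$ in a Poisson stream of rate $\lambda_i$. Their lengths are copies of a random variable $B_i$ with finite first and second moments $b_i$ and $b_i^{(2)}$. The switchover times from $i$ to $i+1$ are copies of a random variable $R_i\geq 0$ with finite first and second moments $r_i$ and $r_i^{(2)}$. All arrival streams, lengths, and switchover times are independent.

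Each visit to station $i$ comes with a deterministic credit $T_i\geq 0$. While the station contains messages, the server serves them in order of arrival. While it is empty, the server waits, and the credit runs down at unit speed. The switchover begins as soon as the station is empty and no credit is left. We call the server \emph{busy} when it is serving and \emph{idle} when it is waiting or switching. During a switchover it is at no station.

Put $\rho_i:=\lambda_i b_i$, and write $\rho_0$, $T_0$, $R_0$, $r_0$ for the sums of the $\rho_i$, $T_i$, $R_i$, $r_i$ over all stations. Let $r_0^{(2)}:=\E R_0^2$. We assume $0<\rho_0<1$ and $r_0+T_0>0$; the formula below has $\rho_0$ and $r_0+T_0$ in its denominators. As in \cite{abs}, the system is taken to be in steady state. That is, it is stationary with an almost surely finite workload, and future arrivals and switchover times not yet begun are independent of its past.

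The delay $D_i$ of a typical message at station $i$ is the time between its arrival and the start of its service. The quantity of interest is
$$
\bar D:=\sum_{i=1}^N\frac{\rho_i}{\rho_0}\,\E D_i .
$$

\subsection{Main result}\label{sec:main}
The following is Theorem~1 of \cite{abs}.

\begin{thm}\label{thm:main}
Under the assumptions of Section~\ref{sec:model},
\begin{align*}
\bar D={}&\frac{\sum_{i}\lambda_i b_i^{(2)}}{2(1-\rho_0)}
+\frac{(r_0+T_0)(\rho_0^2-\sum_{i}\rho_i^2)}{2\rho_0(1-\rho_0)}
+\frac{\frac12\rho_0 r_0^{(2)}+r_0\sum_{i}T_i(\rho_0-\rho_i)}{\rho_0(r_0+T_0)}\\
&+\frac{1}{\rho_0(r_0+T_0)}\left[\sum_{i}T_i^2\,\frac{(1-2\rho_i)(\rho_0-\rho_i)}{2(1-\rho_i)}
+\sum_{i<j}T_iT_j(\rho_0-\rho_i-\rho_j)\right],
\end{align*}
where all indices run from $1$ to $N$.
\end{thm}

The proof arrives at the more compact expression (\ref{eq:compact}), from which the one above follows by expanding a square.

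\subsection{Related work}\label{sec:related}
The proof in \cite{abs} follows the method of Boxma and Groenendijk \cite{bg}, as does the pseudo-conservation law of Boxma, Schlegel, and Yechiali \cite{bsy} for two stations with a timer. The proof of the decomposition principle for the present model is omitted in \cite{abs} as analogous to known cases, and the final summation is left to the reader. Aurzada and Schwinn \cite{as} later applied the same technique to other waiting rules. We share with \cite{abs} the standard relations (\ref{eq:rate}) and (\ref{eq:workload}), and derive both again.

Splitting a delay according to whether the server is busy or idle is an old idea. Bertsekas and Gallager \cite[Section~3.5.2]{bertsekas} use it for symmetric polling systems. The closest argument to ours is that of Cady \cite{cady}, who treats exhaustive service without credits, assuming that all stations have the same mean message length. In particular, he pairs the distance from $i$ to $k$ with the distance from $k$ to $i$, as we do. Engels et al.\ \cite[Lemma~3]{engels} argue similarly for polling on a circle.

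To reach Theorem~\ref{thm:main} along these lines, we count credits as part of the distance and determine the spent credit by the identity (\ref{eq:credit}). We also count work instead of messages, which removes the restriction on the mean lengths. The balance equation (\ref{eq:balance}) used for this is the first-moment content of the decomposition in \cite{bg}. Deriving it from the squared workload is a classical rate conservation argument, cf.\ \cite{miyazawa}.

\section{The mean value relations and the proof}\label{sec:proof}
A process written without a time argument is observed at a fixed time in steady state, and $\E[Y;A]$ means $\E[Y\ind_A]$. We abbreviate
$$
s:=r_0+T_0,\qquad \beta:=\frac12\sum_i\lambda_i b_i^{(2)},\qquad S_k:=R_0+T_0-T_k .
$$
Thus $s$ is the mean idle time in a cycle, and $S_k$ is distributed as the idle time in one absence of the server from station $k$. We use two textbook facts, see e.g.\ \cite{bb}.
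\begin{itemize}
\item \emph{Little's law}, in the form $H=\lambda G$ \cite{brumelle,whitt}. Let items occur at a finite rate $\lambda$, each incurring cost over time at a non-negative rate, with items and costs jointly stationary. Then the mean total cost rate at a fixed time is $\lambda$ times the mean total cost of a typical item. Both sides may be infinite.
\item \emph{PASTA} \cite{wolff}. If a stationary process does not anticipate the Poisson arrivals or their lengths, then its value just before a typical arrival at station $i$ has the stationary distribution and is independent of the length of the arriving message.
\end{itemize}

\paragraph{Cycle rate.}
By Little's law for the messages, the server is busy at station $i$ with probability $\rho_i$. Let $\nu$ be the mean number of cycles per unit time, which is finite because $s>0$. It is also the rate of the visits to, and of the absences from, any one station. Charging each cycle for its idle time gives
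\begin{equation}\label{eq:rate}
\nu s=1-\rho_0 .
\end{equation}

\paragraph{Spent credit.}
Let $X_i\in[0,T_i]$ be the credit spent so far in the current visit if the server is at station $i$, and let $X_i:=0$ otherwise. During the idle time of a visit, $X_i$ rises from $0$ to $T_i$ at unit speed. Little's law for the visits therefore gives $\E[X_i;\idle]=\nu T_i^2/2$.

A message at station $i$ is served at the same value of $X_i$ that it saw on arrival, because no credit of that station is spent while the message is present. Charge it at rate $X_i$ during its service. Little's law and PASTA give $\E[X_i;\busy]=\rho_i\E X_i$. Hence $(1-\rho_i)\E X_i=\nu T_i^2/2$, and
\begin{equation}\label{eq:credit}
\E[X_i;\busy]=\frac{\rho_i}{1-\rho_i}\,\frac{\nu T_i^2}{2}.
\end{equation}

\paragraph{Distance to a station.}
Let $L_k$ be the idle time that will pass before the server is next at station $k$, with $L_k:=0$ if it is there now. This is a sum of credits and switchover times, the first of which may be partly used. Since the switchover times can be regarded as drawn in advance, $L_k$ does not anticipate the arrivals.

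During the idle time of an absence from station $k$, the distance $L_k$ falls from $S_k$ to $0$ at unit speed. Little's law for the absences gives
$$
\E[L_k;\idle]=\frac{\nu}{2}\,\E S_k^2 .
$$
If the server is busy at a station $i\neq k$, then
$$
L_k=(T_i+R_i)+\cdots+(T_{k-1}+R_{k-1})-X_i ,
$$
where the sum follows the cycle and none of these switchovers has begun. With $d_{ik}:=(T_i+r_i)+\cdots+(T_{k-1}+r_{k-1})$ we get
$$
\E[L_k;\busy]=\sum_{i\neq k}\bigl(\rho_i d_{ik}-\E[X_i;\busy]\bigr).
$$
Going from $i$ to $k$ and on to $i$ is one full cycle, so $d_{ik}+d_{ki}=s$. Add the idle and busy parts, multiply by $\rho_k$, and sum over $k$. By (\ref{eq:credit}),
\begin{equation}\label{eq:distance}
\sum_k\rho_k\E L_k
=s\sum_{i<k}\rho_i\rho_k
+\frac{\nu}{2}\sum_i\rho_i\left(\E S_i^2-\frac{\rho_0-\rho_i}{1-\rho_i}\,T_i^2\right)<\infty .
\end{equation}

\paragraph{From distance to delay.}
Let $V$ be the workload, that is, the sum of the remaining lengths of all messages present. A message of length $B$ and delay $D$ contributes $BD+B^2/2$ to the time integral of $V$, and its delay is independent of its own length. By Little's law,
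\begin{equation}\label{eq:workload}
\E V=\rho_0\bar D+\beta .
\end{equation}
A message that arrives at station $k$ and sees the distance $L_k$ is present for exactly $L_k$ units of idle time, with its full length still to be served. By Little's law and PASTA,
\begin{equation}\label{eq:idle}
\E[V;\idle]=\sum_k\rho_k\E L_k .
\end{equation}
For the busy part, we claim that $\E V<\infty$ and
\begin{equation}\label{eq:balance}
\E[V;\busy]=\rho_0\E V+\beta .
\end{equation}
Fix $K>0$ and let $g(v):=\min(v,K)^2/2$. The process $g(V)$ is bounded and stationary, so its mean decrease per unit time through service equals its mean increase through arrivals. By PASTA, with $B_i$ independent of $V$,
$$
\E[V;\,V\leq K,\ \busy]=\sum_i\lambda_i\,\E\bigl[g(V+B_i)-g(V)\bigr].
$$
As $K\to\infty$, the difference $g(V+B_i)-g(V)=\int_V^{V+B_i}x\ind_{\{x\leq K\}}\,dx$ increases to $B_iV+B_i^2/2$, and (\ref{eq:balance}) follows by monotone convergence. The difference vanishes for $V>K$, so the same equation also gives
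$$
\E[V;V\leq K]\leq \E[V;\idle]+\rho_0\E[V;V\leq K]+\beta .
$$
By (\ref{eq:distance}), (\ref{eq:idle}), and $\rho_0<1$, this bounds $\E[V;V\leq K]$ uniformly in $K$. Thus $\E V<\infty$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Adding (\ref{eq:idle}) and (\ref{eq:balance}) gives $(1-\rho_0)\E V=\beta+\sum_k\rho_k\E L_k$. By (\ref{eq:workload}), this says
\begin{equation}\label{eq:key}
(1-\rho_0)\bar D=\beta+\sum_k\frac{\rho_k}{\rho_0}\,\E L_k .
\end{equation}
Insert (\ref{eq:distance}) and (\ref{eq:rate}) to obtain
\begin{equation}\label{eq:compact}
\bar D=\frac{\beta}{1-\rho_0}
+\frac{s\sum_{i<k}\rho_i\rho_k}{\rho_0(1-\rho_0)}
+\frac{1}{2\rho_0 s}\sum_i\rho_i\left(\E S_i^2-\frac{\rho_0-\rho_i}{1-\rho_i}\,T_i^2\right).
\end{equation}
Since $2\sum_{i<k}\rho_i\rho_k=\rho_0^2-\sum_i\rho_i^2$, the first two terms are those of the theorem. Squaring $S_k=R_0+\sum_{i\neq k}T_i$ gives
\begin{align*}
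\sum_k\rho_k\E S_k^2={}&\rho_0r_0^{(2)}+2r_0\sum_iT_i(\rho_0-\rho_i)\\
&+\sum_iT_i^2(\rho_0-\rho_i)+2\sum_{i<j}T_iT_j(\rho_0-\rho_i-\rho_j).
\end{align*}
In the last sum of (\ref{eq:compact}), the term $T_i^2(\rho_0-\rho_i)$ thus has the coefficient $1-\frac{\rho_i}{1-\rho_i}=\frac{1-2\rho_i}{1-\rho_i}$. Dividing by $2\rho_0 s$ yields the remaining terms of the theorem.
\end{proof}

\section{Other strategies and outlook}\label{sec:outlook}
The proof shows why credits lead to a closed formula: they are measured in idle time, so the distance $L_k$ is unaffected by the traffic that the server meets on its way. This is no longer true for timers that keep running during service, such as Strategy~II of \cite{abs,as}, or that are cancelled by an arrival, as in \cite{bsy}. Our computation of the distance does not cover those rules. It would be interesting to know whether a relation like (\ref{eq:key}) also shortens their analysis.

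\end{document}
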